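# A level-crossing proof of almost sure stationarity for block coordinate descent methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns randomized block coordinate descent for bound-constrained composite minimization. The main theorem of Lopes, Santos and Silva says that accumulation points are almost surely stationary if the probabilities of selecting the blocks, which may vary along the run, stay above a positive constant. We give a short, self-contained proof, based on the fact that a nonincreasing sequence drops below a given level at most once. It uses no sufficient decrease estimate, optimality measure, expected value or martingale. The hypothesis that the objective is bounded below is not needed.

**Key words:** Block coordinate descent, adaptive probabilities, almost sure convergence, composite minimization.

**AMS Classification:** 90C30, 90C26, 65K05, 49M37

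## 1 Introduction

A block coordinate descent method (BCDM) improves one group of variables at a time. Drawing that group at random gives cheap iterations with good guarantees for convex problems [6, 13], and in practice it pays to adapt the probabilities to the progress of the run. Lopes, Santos and Silva [5] do so by favoring the blocks that appear to be away from their bounds. Their main result [5, Theorem 1] states that any such rule produces stationary accumulation points with probability one, provided that the probabilities are bounded away from zero.

Results of this type have several proofs. The supermartingale convergence theorem has been used for uniform sampling [7], for history-dependent sampling [12], for randomized upper-bound minimization [10] (see also [3]) and for nonseparable regularizers [4]. Recent work covers locally Lipschitz gradients [8] and convergence of the whole sequence, the latter through a conditional Borel–Cantelli lemma [15]. These analyses show that some measure of progress is summable along the run. The proof in [5] argues instead by contradiction, with four lemmas: a characterization of stationarity, a sufficient decrease estimate, a local lower bound on the step length and a statement on repeated selections.

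Our contribution is a simpler probabilistic step. Fix a level $c$, and count the iterations at which a given block would take the objective below $c$ for the first time. Each such opportunity is taken with probability at least $\epsilon$, and at most one is ever taken. Hence there are almost surely finitely many. A nonstationary accumulation point would create infinitely many.

The deterministic part of our proof is not new. Comparing the block step with an arbitrary feasible point and passing to the limit comes from the analyses of maximum block improvement [1] and upper-bound minimization [11]. Excluding a limit point by locally uniform descent is classical [9]. Counting chances to enter a sublevel set is familiar from random search [14]. We have not seen the level-crossing argument applied to the present theorem.

Section 2 describes the problem, and Section 3 states the method with its basic inequality. Section 4 proves the theorem. Section 5 compares the proof with the earlier ones.

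## 2 Background

Following the notation of [5], consider

$$
\min_{x\in\mathcal X}\ F(x):=f(x)+\psi(x),\qquad \mathcal X:=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{1}
$$

where the bounds may be infinite. The variables are split into blocks $x_{(i)}=U_i^Tx\in\mathbb R^{p_i}$, $i=1,\dots,m$, where the matrices $U_i$ partition the columns of the identity. The function

$$
\psi(x)=\sum_{i=1}^m\psi_i(x_{(i)})
$$

is finite and convex, so each $\psi_i$ is continuous. The function $f$ is continuously differentiable and may be nonconvex.

Each block has a norm $\|h\|_{(i)}=\sqrt{h^TB_ih}$, with $B_i$ symmetric positive definite and dual norm $\|\cdot\|_{(i)}^*$. Writing $\nabla_if=U_i^T\nabla f$, we assume that there are constants $L_i>0$ such that

$$
\|\nabla_if(x+U_ih)-\nabla_if(x)\|_{(i)}^*\le L_i\|h\|_{(i)},\qquad x\in\mathcal X,\ h\in\mathbb R^{p_i}.\tag{2}
$$

**Definition 1.** *A vector $d$ is tangent to $\mathcal X$ at $x^*\in\mathcal X$ if $d=0$, or if $d/\|d\|$ is a limit of vectors $(y-x^*)/\|y-x^*\|$ with $y\to x^*$ in $\mathcal X\setminus\{x^*\}$. The point $x^*$ is stationary for (1) if*

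$$
F'(x^*;d):=\lim_{t\downarrow0}\frac{F(x^*+td)-F(x^*)}{t}
$$

*exists and is nonnegative for every such $d$.*

The limit always exists, since the difference quotients of a finite convex function have a finite limit as $t\downarrow 0$. Thus

$$
F'(x^*;d)=\nabla f(x^*)^Td+\lim_{t\downarrow0}\frac{\psi(x^*+td)-\psi(x^*)}{t}.\tag{3}
$$

A tangent vector has $d_j\ge0$ where $x_j^*=l_j$, and $d_j\le0$ where $x_j^*=u_j$, because every $y-x^*$ with $y\in\mathcal X$ has these signs. Therefore $x^*+td\in\mathcal X$ for all small $t>0$.

## 3 Block coordinate descent methods

For $x\in\mathcal X$, define the block model

$$
q_i(x,h):=\nabla_if(x)^Th+\frac{L_i}{2}\|h\|_{(i)}^2+\psi_i(x_{(i)}+h)-\psi_i(x_{(i)}).
$$

It is continuous in $(x,h)$ and strongly convex in $h$. Let $h_i(x)$ be its minimizer subject to $x+U_ih\in\mathcal X$, and put $T_i(x):=x+U_ih_i(x)$. The method is [5, Algorithm 1]. We omit its stopping test, since the theorem concerns infinite sequences.

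> **Algorithm 1** (General BCDM)
>
> Fix $x^0\in\mathcal X$. For $k=0,1,2,\dots$, draw a block $i_k\in\{1,\dots,m\}$ and set $x^{k+1}=T_{i_k}(x^k)$.

We need only the following standard property of the step.

**Lemma 1.** *For all $x,y\in\mathcal X$ and every block $i$,*

$$
F(T_i(x))\le F(x)+q_i(x,\,y_{(i)}-x_{(i)}).\tag{4}
$$

*In particular, $\{F(x^k)\}$ is nonincreasing.*

*Proof.* Let $h=h_i(x)$. By (2),

$$
f(x+U_ih)-f(x)-\nabla_if(x)^Th=\int_0^1\big(\nabla_if(x+sU_ih)-\nabla_if(x)\big)^Th\,ds\le\frac{L_i}{2}\|h\|_{(i)}^2 .
$$

Since $\psi$ is separable, this gives $F(T_i(x))\le F(x)+q_i(x,h)$. Since $\mathcal X$ is a box, $y_{(i)}-x_{(i)}$ is feasible for the problem that $h$ solves, and (4) follows. The choice $y=x$ gives $F(T_i(x))\le F(x)$. □

## 4 Global convergence

Let $\mathcal F_k$ be the $\sigma$-algebra describing everything known before $i_k$ is drawn, including $i_0,\dots,i_{k-1}$. The iterate $x^k$ is determined by these finitely many indices, so any condition on $x^k$ defines an event in $\mathcal F_k$.

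**Assumption 1.** *There is $\epsilon>0$ such that, at every iteration and whatever the past, each block is drawn with probability at least $\epsilon$. That is, for all $k$ and $i$,*

$$
\mathbb P(A\cap\{i_k=i\})\ge\epsilon\,\mathbb P(A),\qquad A\in\mathcal F_k .
$$

This is the sampling hypothesis of [5, Theorem 1]. It requires no independence between the draws.

The next lemma contains all the probability in the proof. It uses the first Borel–Cantelli lemma: if $\sum_k\mathbb P(A_k)<\infty$, then almost surely only finitely many of the events $A_k$ occur.

**Lemma 2.** *Under Assumption 1, with probability one, for every block $i$ and every rational $c$, only finitely many $k$ satisfy*

$$
F(x^k)\ge c>F(T_i(x^k)).\tag{5}
$$

*Proof.* There are countably many pairs $(i,c)$, so it suffices to treat one. Let $A_k\in\mathcal F_k$ be the event (5). On $A_k\cap\{i_k=i\}$ we have $F(x^k)\ge c>F(x^{k+1})$, which a nonincreasing sequence can satisfy for at most one $k$. These events are therefore disjoint, and

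$$
\epsilon\sum_k\mathbb P(A_k)\le\sum_k\mathbb P(A_k\cap\{i_k=i\})\le1.\tag{6}
$$

The first Borel–Cantelli lemma now applies. □

We can now prove [5, Theorem 1], without its hypothesis that $F$ is bounded below on $\mathcal X$.

**Theorem 1.** *Let $\{x^k\}$ be generated by Algorithm 1 under Assumption 1. With probability one, every accumulation point of $\{x^k\}$ is stationary for (1).*

*Proof.* Fix a run for which the conclusion of Lemma 2 holds, and let $x^k\to x^*$ along a subsequence. Then $x^*\in\mathcal X$, and monotonicity and continuity give $F(x^k)\ge F(x^*)$ for all $k$. We claim that

$$
q_i(x^*,\,y_{(i)}-x^*_{(i)})\ge0\qquad\text{for all }y\in\mathcal X\text{ and all }i.\tag{7}
$$

If this fails for some $y$ and $i$, choose a rational $c$ with

$$
F(x^*)>c>F(x^*)+q_i(x^*,\,y_{(i)}-x^*_{(i)}).
$$

The right-hand side of (4) is continuous in $x$. Hence $F(x^k)\ge c>F(T_i(x^k))$ for all large $k$ in the subsequence, contrary to Lemma 2. This proves (7).

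Now let $d$ be tangent to $\mathcal X$ at $x^*$. For small $t>0$, take $y=x^*+td$ in (7), sum over $i$ and divide by $t$:

$$
0\le\nabla f(x^*)^Td+\frac t2\sum_{i=1}^mL_i\|d_{(i)}\|_{(i)}^2+\frac{\psi(x^*+td)-\psi(x^*)}{t}.
$$

Letting $t\downarrow0$ and using (3), we obtain $F'(x^*;d)\ge0$. □

The theorem applies to the Active BCDM [5, Algorithm 2]. That method uses the past to split the blocks into two sets $\mathcal I$ and $\mathcal J$, and samples them with weights $\delta_{DP}\ge1$ and $1$, respectively.

**Corollary 1.** *With probability one, every accumulation point of the Active BCDM is stationary for (1). This remains true if each block step may be followed by a feasible step, determined by the indices drawn so far, that does not increase $F$.*

*Proof.* Each block has probability at least $1/(\delta_{DP}|\mathcal I|+|\mathcal J|)\ge1/(m\delta_{DP})$, so Assumption 1 holds. The extra steps preserve feasibility and give $F(x^{k+1})\le F(T_{i_k}(x^k))$, which is all that the proofs above require of the update. □

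The second assertion covers the safeguarded second-order step of [5, Section 6.2.2]. The claim about active sets in [5, Corollary 1] is separate from the main theorem and is not treated here.

## 5 Final remarks

We have proved the theorem from the model inequality (4) and the disjointness bound (6). The table lists what each approach uses beyond the descent inequality for $f$ and a passage to the limit.

| Proof | Properties of the step | Probabilistic tool | Lower bound on $F$ |
|---|---|---|---|
| [5] | sufficient decrease; zero step iff stationary; local lower bound on its length | repeated selection along a subsequence | used |
| [7] (uniform sampling) | sufficient decrease; zero step iff stationary | supermartingale convergence | used |
| [12] | sufficient decrease; Lipschitz dependence on $x$ | supermartingale convergence | used |
| Model decrease (below) | minimality | expected decrease and summability | used |
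| This note | minimality | disjoint events and first Borel–Cantelli lemma | not used |

The simplest earlier argument we know is the model decrease proof, which we recall from the treatment of randomized upper-bound minimization in [10]. In our notation, it introduces the gaps $D_i(x)=-q_i(x,h_i(x))$ and derives

$$
\mathbb E[F(x^{k+1})\mid\mathcal F_k]\le F(x^k)-\epsilon\sum_iD_i(x^k).
$$

It then combines the lower bound on $F$ with supermartingale convergence, or with monotone convergence after taking expectations, to obtain $\sum_kD_i(x^k)<\infty$ almost surely. Finally, it passes to the limit to reach (7).

That proof shares Lemma 1 and the last paragraph of the proof of Theorem 1 with ours, so our saving over it lies in the probabilistic step. The gaps, the expected decrease and the lower bound are replaced by the single line (6), applied at each rational level. Indeed, integrating (6) over $\inf_{\mathcal X}F<c\le F(x^0)$ recovers the customary kind of estimate,

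$$
\epsilon\sum_k\mathbb E\big[F(x^k)-F(T_i(x^k))\big]\le F(x^0)-\inf_{\mathcal X}F .
$$

The lower bound serves only to make this integral finite. Working with one level at a time avoids the integration altogether.

Fixing the levels in advance also settles a delicate point in [5]. Lemma 5 of that paper is proved for a fixed infinite set of iterations. It is then applied to the indices of a convergent subsequence, which depend on the whole run. For sets chosen in this way its conclusion can fail: when $m\ge2$, the set $\{k\mid i_k\ne i\}$ is almost surely infinite, yet block $i$ is never selected in it. One repair uses a countable family of balls and Lévy's conditional Borel–Cantelli lemma, as is done for a different method in [2]. Here no repair is needed, because the exceptional null set in Lemma 2 is determined before any accumulation point is chosen.
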